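# NetInf: Sound Gradient Inference with $S^{2/3}$ Particles on Measure-Preserving Markov Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient inference, introduced by Arya et al., samples one trace of a probabilistic program and then infers how small perturbations of that trace would change the output. Exact inference gives low variance but may visit every state, while sampling is cheap but has variance that grows with the length of the program. This article determines the trade-off between the two for $n$-step Markov programs with $S$ states, doubly stochastic transitions, bounded scores, and a separate parameter at each step.

We give an unbiased algorithm, NetInf, that estimates the whole gradient with total variance at most a constant times the variance of the program's output. It makes $O(S^{2/3})$ expected simulator calls per step, for every horizon and without any mixing or monotonicity assumption. The guarantee extends to programs that preserve a known measure.

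We also prove a lower bound for algorithms that are unbiased on every program and trace, resume the simulator only from initial or previously seen states, and never exceed $K$ calls per step. For bounded rewards, unit output variance, and $K$ above a polylogarithmic threshold, the optimal value of one plus the inference error is $1+\min(n,S/K)^2/K$, up to logarithmic factors.

## 1 Introduction

Consider a probabilistic program that simulates a Markov chain $X_0,\dots,X_n$ and returns

$$F=\sum_{t=1}^n r_t(X_t).$$

Step $t$ depends on a parameter $\theta_t$, and we want the gradient of $\mathbb E[F]$ with respect to $(\theta_0,\dots,\theta_{n-1})$. This problem arises when tuning a time-varying control or assigning credit to the decisions of an agent. A single run estimates $\mathbb E[F]$ with variance $\sigma^2:=\operatorname{Var}F$. We ask how much work it takes to estimate all $n$ components of the gradient with *total* variance $O(\sigma^2)$.

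### 1.1 The Challenge of Residual Inference

Arya et al. [1] recast gradient estimation as inference. They fix a *primal* trace, couple it to perturbed *residual* traces, and apply an inference algorithm to the residuals. The algorithm must be *sound*, meaning unbiased for each fixed primal trace. Their experiments show that the choice of inference algorithm can change the variance by orders of magnitude. Their theorems establish soundness, which leaves open how much variance a given inference budget can remove.

Two extremes are understood.

- Variable elimination adds no variance, but without special structure it processes all $S$ states at each step.
- Simulating perturbed traces, known as phantoms [8, 9], has a cost independent of $S$. However, each phantom may collect noise for the rest of the run.

The score function estimator [21] has the second problem too, with total variance of order $n\sigma^2$ in the worst case.

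### 1.2 Our Approach

We have two aims:

- **(A1)** obtain variance $O(\sigma^2)$, uniformly in $n$, while visiting a vanishing fraction of the states;
- **(A2)** find the smallest budget with which sound inference can do so.

**NetInf.** Our algorithm runs exact variable elimination on a small random sub-model, whose paths merge when they meet and occasionally split. A phantom is simulated only until it enters the sub-model, where it reads off a value. Splitting makes these values smooth, and merging keeps the sub-model small.

*Table 1. Work sufficient for total variance $O(\sigma^2)$ on doubly stochastic programs with bounded scores and one parameter per step.*

| Method | Work |
|---|---|
| Score function | $O(n^2)$ simulator calls |
| Phantoms run to the end | $O(n^3)$ simulator calls |
| Variable elimination | $nS$ transition rows |
| NetInf | $O(nS^{2/3})$ expected simulator calls |

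### 1.3 Contributions

- **Algorithm.** On programs that preserve a known measure of volume $S$, NetInf has inference error $O(1+S^2/k^3)\,\sigma^2$ with $O(k)$ expected calls per step (Theorem 4.5).
- **Fixed budgets.** For bounded rewards, the budget can be enforced on every run at a logarithmic cost, with no bias (Theorem 5.1).
- **Lower bound.** In the access model of §3, an algorithm that is sound on all programs and never exceeds $K$ calls per step has error $\Omega(\min(n,S/K)^2/K)$ on some doubly stochastic program with $\sigma^2\le1$. This holds even if it controls the random seeds (Theorem 6.1).

## 2 Overview of NetInf

This section is informal.

### 2.1 How a Sparse Sub-Model Replaces Exact Inference

**Example Model.** A token moves among $S$ positions. At step $t$, a coin with bias $\theta_t$ selects one of two permutations to apply to it. The permutations may change with $t$, and we can only evaluate them. Two tokens driven by the same coins never merge, so under common random numbers a perturbation persists until the end.

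**Step 1: Sparsifying the Program.** Give each state one sampled successor, and with probability about $\lambda$ give it a second. Call the result the *net*. Its values are computed by averaging backward over successors. The value along a random walk in the net is a martingale with total variance at most $\sigma^2$. Each split contributes a squared difference between the values of two successors. Splits occur at a $\lambda$ fraction of the steps, so these squared differences sum to about $\sigma^2/\lambda$ over all steps.

**Step 2: Building a Skeleton.** Start about $k=\lambda S$ paths at random positions and expand every net edge they can reach. Paths merge at rate about $\lambda$, which offsets the splitting. The resulting *skeleton* has $O(k)$ states per step.

**Step 3: Probing from the Primal Trace.** At each primal state, launch $m$ pairs of phantoms, called *probes*. A probe stops when it reaches the skeleton or meets its partner. About $m/\lambda$ probes are running at any time, and their sampling error is about $\sigma^2/(\lambda m)$.

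**Step 4: Balancing the Costs.** Setting $m/\lambda=k$ gives sampling error $\sigma^2S^2/k^3$. This equals $\sigma^2$ at $k=S^{2/3}$.

### 2.2 What Must Be Proved

- **(C1)** *Why do these rates hold without mixing?* Meetings can be rare or strongly clustered. Also, all probes read the same skeleton, so its errors do not average out. Section 4 handles both issues.
- **(C2)** *Can the budget hold on every run?* Discarding expensive runs would introduce bias. Section 5 gives an unbiased alternative.
- **(C3)** *Could another algorithm do better?* Section 6 shows that soundness forces any algorithm to give weight to paths that have not yet met another path.

## 3 Markov Programs and Sound Inference

**Programs.** A *Markov program* has finite state sets $\mathcal X_0,\dots,\mathcal X_n$, a start state $x_0$, kernels $P_0,\dots,P_{n-1}$, and rewards $r_t:\mathcal X_t\to\mathbb R$ with $r_0=0$. We call $(t,x)$ a *node* in *layer* $t$. A simulator call at $(t,x)$ returns a successor $y\sim P_t(x,\cdot)$ and a score vector $s$ such that

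$$\|s\|\le1,\qquad \mathbb E[s\,\mathbf 1\{y=z\}]=\nabla_{\theta_t}P_t(x,z)\quad\text{for all }z.$$

In particular $\mathbb E s=0$. Write $\operatorname{Var}_{t,x}h$ for the variance of $h(y)$ when $y\sim P_t(x,\cdot)$. By Cauchy–Schwarz,

$$\|\mathbb E[s\,h(y)]\|^2\le \operatorname{Var}_{t,x}h. \tag{3.1}$$

**Inference Target.** Define

$$V_t(x)=\mathbb E\Big[\sum_{u\ge t}r_u(X_u)\,\Big|\,X_t=x\Big],\qquad a_t(x)=\sum_y\nabla_{\theta_t}P_t(x,y)\,V_{t+1}(y).$$

Then $\nabla_{\theta_t}\mathbb E[F]=\mathbb E[a_t(X_t)]$. By (3.1) and the orthogonality of martingale increments,

$$\sum_t\mathbb E\|a_t(X_t)\|^2\le\sum_t\mathbb E\operatorname{Var}_{t,X_t}V_{t+1}=\sigma^2. \tag{3.2}$$

In the language of [1], this target comes from a signed factorized coupling. The residual leaves the primal at step $t$ with signed weights $P_t^{\theta+\varepsilon}-P_t^\theta$ and then uses fresh randomness. Exact inference gives the difference $\sum_t(P_t^{\theta+\varepsilon}-P_t^\theta)V_{t+1}^{\theta+\varepsilon}(X_t)$. Its gradient at $\varepsilon=0$ is $(a_t(X_t))_t$, which we estimate directly.

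**Inference Algorithms.** An algorithm receives a trace $(x_0,\dots,x_n)$ and returns $(\hat A_0,\dots,\hat A_{n-1})$. It may call the simulator or the reward function at $(t,x)$ if $t=0$, if $x=x_t$, or if an earlier call in layer $t-1$ returned $x$. Calls may be adaptive and may visit layers in any order.

The algorithm is *sound* if $\mathbb E\hat A_t=a_t(x_t)$ for every program, state sequence, and $t$. It has *width* $K$ if it always makes at most $K$ simulator calls and $K$ reward calls in each layer. On a trace drawn from the program, its *error* is

$$\mathrm{Err}=\sum_t\mathbb E\|\hat A_t-a_t(X_t)\|^2 .$$

By (3.2), a sound algorithm gives an unbiased gradient estimator with total variance at most $\sigma^2+\mathrm{Err}$.

**Preserved Measures.** A program *preserves a measure of volume $S$* if there are weights $\mu_t:\mathcal X_t\to[1,\infty)$ with

$$\mu_tP_t=\mu_{t+1},\qquad \sum_x\mu_0(x)=S.$$

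This is required only at the parameter value where the gradient is taken. The program itself may start at any state. NetInf receives $S$, a sampler for $\mu_0/S$, and approximate weights $w_t$ satisfying

$$1\le w_t\le\mu_t\le\kappa w_t . \tag{3.3}$$

For doubly stochastic kernels on $S$ states, take $\mu=w=1$ and $\kappa=1$. These annotations affect only efficiency. NetInf remains sound if they are wrong.

## 4 Variable Elimination on a Random Net

We now address (C1). Fix $1\le k\le S$, and put $\lambda=k/S$ and $m=k^2/S$.

**The Net.** Independently at each node $(t,x)$ with $t<n$, draw two independent successors $\xi,\zeta\sim P_t(x,\cdot)$. The node *splits* with probability

$$p_t(x)=\frac{\lambda w_t(x)}{2+\lambda w_t(x)}\ \ge\ \frac{\min(1,\lambda w_t(x))}{3}\ \ge\ \frac\lambda3 . \tag{4.1}$$

Its *net successors* are $\xi$ and $\zeta$ if it splits, and $\xi$ alone otherwise. Set $\hat V_n=r_n$, and let $\hat V_t(x)$ be $r_t(x)$ plus the average of $\hat V_{t+1}$ over the net successors. Then $\hat V_t$ depends only on net variables in layers $\ge t$, and $\mathbb E\hat V_t=V_t$ by backward induction. The algorithm samples only the part of the net that it needs.

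**The Skeleton.** Place a $\mathrm{Poisson}(k)$ number of *guides* in layer $0$, independently with law $\mu_0/S$. At a node containing guides, the first guide moves to $\xi$ and the others draw fresh successors. Thus the guides are independent runs of the chain.

Let $\mathcal N_0$ be the set of their initial states. Let $\mathcal N_{t+1}$ consist of the guide positions in layer $t+1$ and all net successors of $\mathcal N_t$. The skeleton $\mathcal N$ is closed under net edges, so one backward pass computes $\hat V$ on it.

**The Probes.** To launch a *pair* at $(t,x_t)$, make two simulator calls, obtaining $(y,s)$ and $(y',s')$. Run independent probes from $y$ and $y'$. At each node $(u,v)$ that it reaches, a probe applies the first applicable rule:

1. If $v\in\mathcal N_u$ or $u=n$, collect $\hat V_u(v)$ and stop.
2. If its partner has arrived at the same node, stop.
3. Otherwise collect $r_u(v)$ and take a fresh step. In this case the probe is *alive at $u$*.

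Let $\Delta_t$ be the first probe's total minus the second's. The pair returns $(s-s')\Delta_t/2$.

At each $t$, NetInf launches $\lfloor m\rfloor$ or $\lceil m\rceil$ independent pairs, choosing the number at random with mean $m$. It sets $\hat A_t$ to the sum of their returns divided by $m$.

**Cost.** Two lemmas bound the work. Proofs are deferred to the appendices.

**Lemma 4.1 (Skeleton Size).** *Both $|\mathcal N_t|$ and the number of simulator calls made for the skeleton in layer $t$ are stochastically dominated by $\mathrm{Poisson}(2k)$. Moreover, $\Pr(x\in\mathcal N_t)\le6\kappa\,p_t(x)$.*

**Lemma 4.2 (Probe Survival).** *Start the primal at any node $(t_0,x)$, and let $Y^t$ be one probe of a pair launched at $(t,X_t)$. For $t_0<u<n$ and every $v$,*

$$\sum_{t=t_0}^{u-1}\Pr(Y^t\text{ is alive at }u,\ Y^t_u=v)\le\frac2\lambda\Pr(X_u=v).$$

**Variance.** Let $\mathcal G$ record the guides and the net edges leaving the skeleton. Define

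$$D_t(x)=\mathbb E\operatorname{Var}_{t,x}\hat V_{t+1},\qquad h_t=\mathbb E[\hat V_t\mid\mathcal G]-V_t .$$

**Lemma 4.3 (Probe Noise).** *We have $\sum_t\mathbb E[p_t(X_t)D_t(X_t)]\le2\sigma^2$ and $\sum_t\mathbb E\Delta_t^2\le16\sigma^2/\lambda$.*

**Lemma 4.4 (Shared Error).** *We have $\sum_t\mathbb E\operatorname{Var}_{t,X_t}h_{t+1}\le24\kappa\sigma^2$.*

**Theorem 4.5 (Efficiency of NetInf).** *NetInf is sound. Suppose the program preserves a measure of volume $S$ and the annotations are as in §3. Then NetInf makes at most $8k$ simulator calls and $8k$ reward calls per layer in expectation, and*

$$\mathrm{Err}\le\Big(24\kappa+\frac{16S^2}{k^3}\Big)\sigma^2 .$$

## 5 Enforcing a Fixed Particle Budget

To address (C2), we run $J$ independent copies of NetInf together, one layer at a time. Each layer's new pairs are assigned to the first copy that is not overloaded. Probes never split, so a copy's probe count can grow only when it accepts new pairs. The assignment depends only on earlier layers and therefore causes no bias.

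If every copy is overloaded, or a skeleton grows too large, we finish with a crude unbiased estimator. The probability of this at any given layer is exponentially small in $J$.

**Theorem 5.1 (Efficiency at Fixed Width).** *There is a universal constant $C$ with the following property. Let $0<\delta\le1/2$ and $J=\lceil C\log(nS/\delta)\rceil$. There is a sound algorithm of width $O(J^2k)$ such that, under the assumptions of Theorem 4.5 and $|r_t|\le R$,*

$$\mathrm{Err}\le J\Big(24\kappa+\frac{16S^2}{k^3}\Big)\sigma^2+\delta R^2 .$$

## 6 A Lower Bound for Sound Inference

For (C3), we also let the algorithm control the simulator's randomness. A *table program* has states $[S]=\{1,\dots,S\}$ and a finite seed set $\Omega$. At step $t$ it draws $b\in\{-1,1\}$ with $\Pr(b=1)=(1+\theta_t)/2$, draws $\omega$ uniformly from $\Omega$, and moves from $x$ to $\mathrm{step}_t(x,b,\omega)$. We differentiate at $\theta=0$, where the score is $b$.

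The algorithm may choose $(b,\omega)$ in every call. It can therefore use common random numbers, stratification, resampling, merging, and proposals adapted to observed rewards.

**Theorem 6.1 (Cost of Soundness).** *Let $S\ge2$ and $1\le K\le S$, and let $|\Omega|$ be a sufficiently large multiple of $S$. Suppose an algorithm of width $K$ is sound on all table programs of this size with $|r_t|\le1$. Then on some such program with doubly stochastic kernels and $\sigma^2\le1$,*

$$\mathrm{Err}\ge\frac{\min(n,S/K)^2}{256K}.$$

The reason is that a path can go about $S/K$ steps without meeting another explored path. Until then, the algorithm cannot rule out that this path is the only route to its rewards. Soundness forces it to give those rewards weight.

**Corollary 6.2 (Optimal Width).** *Consider doubly stochastic $S$-state programs with $|r_t|\le1$ and $\sigma^2\le1$. Let $\mathrm{Err}^*$ be the infimum of the worst-case error over sound algorithms of width $K$. For a universal constant $C'$ and $C'\log^2(2nS)\le K\le S$,*

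$$1+\mathrm{Err}^*=\tilde\Theta\Big(1+\frac{\min(n,S/K)^2}{K}\Big),$$

*where $\tilde\Theta$ hides powers of $\log(2nS)$. The least width that guarantees $\mathrm{Err}\le1$ is $\tilde\Theta(\min(n^2,S^{2/3}))$.*

## 7 Applications

**Estimating the Gradient.** Take $k=S^{2/3}$ in Theorem 4.5 and average over independent primal traces. For $0<\epsilon\le1$, this gives an unbiased gradient estimate with mean squared error at most $\epsilon^2\sigma^2$, using $O(\kappa nS^{2/3}/\epsilon^2)$ expected calls.

For fixed $\kappa$ and $\epsilon$, this improves polynomially on both $n^2$ and $nS$ whenever $n^c\le S\le n^{3/2-c}$ for a constant $c>0$. At $S=n$, the work falls from $n^2$ to $n^{5/3}$.

**Invertible Updates.** Suppose each step applies a random bijection whose law, at the current parameter, does not depend on the state. Then the kernels are doubly stochastic. Examples include walks on finite groups and control problems with invertible actions, evaluated at the uniform policy. The scores may depend on the state, and the rewards are arbitrary.

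**Known Stationary Laws.** Suppose all kernels preserve a positive law $\pi$ that can be evaluated and sampled. Take $\mu=w=\pi/\min\pi$. Then $S=1/\min\pi$ and $\kappa=1$, regardless of the mixing time.

**Nearly Uniform Marginals.** Suppose some initial law that we can sample keeps every state probability in $[1/(cN),c/N]$, for known $c$ and $N$. Then the theorem applies with $S=cN$, $w=1$, and $\kappa=c^2$. The marginals need not be computed.

## 8 Related Work

**Gradient Estimation.** The division into primal and residual traces, and the conditional notion of soundness, come from Arya et al. [1]. Their linear-time elimination for a queue relies on a residual with two possible values per step. Phantoms stopped on coalescence are classical [6, 8, 9], and coupled chains have recently been used for stationary derivatives [20]. Our pair formula is the two-sample leave-one-out estimator [13]. NetInf adds a shared sub-model at which all phantoms can stop.

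**Pooling Trajectories.** The closest statistical result is due to Cheikhi and Russo [7]. They bound the error of temporal-difference advantage estimates by a trajectory crossing time in place of the horizon. Their analysis is asymptotic in the number of trajectories for a fixed chain, whereas ours applies when most states are never visited. Random sub-models also appear in sparse sampling [11] and in the stochastic mesh [5], which uses transition densities.

**Signed Particle Methods.** Cancellation between particles at the same state is central to full configuration interaction quantum Monte Carlo [4, 17] and fast randomized iteration [15]. We know of no earlier $S^{2/3}$ guarantee or matching lower bound for residual inference. Running until a stored path is reached also recalls Hellman's time–memory trade-off [10], where the same exponent appears for function inversion.

**Proof Techniques.** The net is a relative of branching–coalescing systems and the Brownian net, whose Poisson equilibria [2, 18] suggested Lemma 4.1. Lemma 4.2 uses the last-visit calculation familiar from random interlacements [19]. Appendix B uses Khas'minskii's restart argument [12]. The lower bound combines a change of measure in the style of Barankin [3] with the idea of bounding correlations by query probabilities, as in Schramm and Steif [16].

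## 9 Limitations

**Program Class.** The efficiency bounds require a preserved measure and access to an approximation of it. Its volume can greatly exceed the number of states. We do not determine the optimal width for arbitrary $S$-state programs.

**Shared Parameters.** If each parameter is reused at up to $q$ steps, summing the corresponding components multiplies our variance bound by at most $q$. For one parameter shared by all steps, this gives no worst-case improvement over the score function.

**Scope of the Lower Bound.** Theorem 6.1 uses exact soundness on all programs and traces, a fixed width, and the access rule of §3. Its hard instances have zero gradient, so it measures the cost of guaranteeing unbiasedness. It does not cover biased algorithms, budgets that hold only in expectation, or estimators that are unbiased only after averaging over the primal trace.

## 10 Conclusion

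On measure-preserving Markov programs with per-step parameters and bounded scores, sound inference can remove the horizon from the variance bound while visiting few states. Variable elimination on a random net achieves this with $O(S^{2/3})$ expected calls per step. For doubly stochastic programs with bounded rewards and long horizons, the exponent $2/3$ is optimal among sound fixed-width algorithms in our access model.

## A Deferred Material for §4: Proof of Efficiency of NetInf

The primal trace is independent of the net and the guides. We use two consequences of building the skeleton one layer at a time.

- **(F1)** $\mathcal N_t$ is independent of the net variables in layers $\ge t$.
- **(F2)** Given $\mathcal G$, the net variables at nodes outside the skeleton are independent and have their original laws, because the construction never reads them.

### A.1 Proof of Lemma 4.1

For the analysis, add particles called *spares*. We maintain the following invariant. In layer $t$, the guide counts $g(x)$ and spare counts $f(x)$ are all independent Poisson variables with means $c(x)=\lambda\mu_t(x)$, and $\mathcal N_t\subseteq\{g+f>0\}$. In layer $0$, we simply add independent spares.

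At each node, replace $f$ by a fresh sample $f'$ from its conditional law given $g$ and $\mathbf 1\{g+f>0\}$. This preserves the joint law of the counts. At an occupied node there are two cases.

- If $g\ge1$, then $f'$ is $\mathrm{Poisson}(c)$, and $\Pr(f'\ge1)=1-e^{-c}\ge c/(2+c)$.
- If $g=0$, then $f'$ is $\mathrm{Poisson}(c)$ conditioned to be positive, and $\Pr(f'\ge2)=1-c/(e^c-1)\ge c/(2+c)$.

Since $w\le\mu$, we have $p_t(x)\le c/(2+c)$. We can therefore couple $f'$ with the splitting coin so that each net edge leaving a skeleton node, other than one used by a guide, has its own spare. Send these spares along their edges, and let all other spares take fresh steps.

All particles then take independent $P_t$-steps. Poisson thinning and superposition, together with $\mu_tP_t=\mu_{t+1}$, restore the invariant.

The skeleton size is at most $\sum_x(g+f)$, and its number of calls is at most $\sum_x(g+f')$. Both sums are $\mathrm{Poisson}(2k)$. Finally, (3.3) and (4.1) give

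$$\Pr(x\in\mathcal N_t)\le\min(1,2\lambda\mu_t(x))\le6\kappa\,p_t(x).\qquad\square$$

### A.2 Proof of Lemma 4.2

The guide paths form a Poisson process. We use the Mecke equation [14, Theorem 4.1]: for a Poisson process $\Pi$ with intensity $\nu$ and a measurable $\Phi\ge0$,

$$\mathbb E\sum_{\pi\in\Pi}\Phi(\pi,\Pi\setminus\{\pi\})=\int\mathbb E\,\Phi(\pi,\Pi)\,\nu(d\pi).$$

Give each guide an independent uniform mark for breaking ties, and let $\nu$ be the intensity of marked guide paths.

**One probe.** Fix a launch node $(t,x)$. Extend both probes to independent full runs $Y,Y'$ of the chain, and condition on $(Y_{t+1},\dots,Y_u)=\gamma$. In this part, "meet" and "avoid" refer to layers $t+1,\dots,u$.

Let $c$ be the $\nu$-measure of paths that meet $\gamma$. Let $q$ be the probability that a fresh run from $(t,x)$ avoids $\gamma$. We claim that

$$\Pr(Y\text{ alive at }u\mid\gamma)\le q\,\varphi(c),\qquad \varphi(c):=(1+c)e^{-c}. \tag{A.1}$$

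Define a path $\tilde Y$ as follows. It follows $Y'$ until it enters the skeleton, then follows $\xi$-edges until it meets a guide, and then follows that guide, breaking ties by mark. Once inside the skeleton, $\tilde Y$ stays there. Hence, if $Y$ is alive at $u$, then $\tilde Y$ and all guides avoid $\gamma$.

No guide uses the $\xi$-edge of a guide-free node. So, jointly with the guides, $\tilde Y$ has the law of an independent run $Z$ from $(t,x)$ that switches to the first guide it meets.

With probability $e^{-c}$, all guides avoid $\gamma$. Given this event, they form a Poisson process $\Pi'$ whose intensity $\nu'$ is $\nu$ restricted to paths avoiding $\gamma$. For a marked path $\pi$, let $\tau$ be its first meeting time with $Z$. Let $\psi(Z,\pi)$ be the probability that $\pi$ precedes every member of $\Pi'$, in order of first meeting time and then mark. Set $\psi=0$ if $\pi$ does not meet $Z$.

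By the Mecke equation, the conditional probability that $\tilde Y$ joins a guide and avoids $\gamma$ is

$$\mathbb E\int\psi(Z,\pi)\,\mathbf 1\{\pi\text{ avoids }\gamma,\ Z\text{ avoids }\gamma\text{ up to }\tau\}\,\nu(d\pi).$$

Exchange the parts of $Z$ and $\pi$ after $\tau$. This involution preserves $\tau$, $\psi$, and the product of the path weights. On the indicated event, the new $Z$ avoids $\gamma$ throughout. The last display is therefore at most

$$\mathbb E\Big[\mathbf 1\{Z\text{ avoids }\gamma\}\int\psi(Z,\pi)\,\nu(d\pi)\Big].$$

A second use of the Mecke equation gives

$$\int\psi\,d\nu\le c+\int\psi\,d\nu'=c+\Pr(\Pi'\text{ meets }Z\mid Z).$$

The remaining case is that $Z$ avoids $\gamma$ and meets no member of $\Pi'$. Adding its probability gives a total of at most $q(1+c)$, which proves (A.1).

**Summing over launches.** For each $t$, the primal up to time $t$ followed by the extended probe is a run of the chain from layer $t_0$. Fix a realization $z=(z_{t_0},\dots,z_u)$ of such a run. Write $q_t,c_t$ for the quantities above at the launch node $(t,z_t)$, and put $q_u=1$. It suffices to show that $\sum_{t<u}q_t\varphi(c_t)\le2/\lambda$ for every $z$.

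Classify guide paths by their last meeting with $z$. Their intensity at $(j,z_j)$ is $\lambda\mu_j(z_j)$, so

$$c_t=\sum_{j=t+1}^u\lambda\mu_j(z_j)\,q_j\ \ge\ b_t:=\lambda\sum_{j=t+1}^uq_j .$$

Here $b_{u-1}=\lambda$ and $b_{t-1}-b_t=\lambda q_t\le\lambda$. Since $\varphi$ is decreasing,

$$\sum_{t<u}\lambda q_t\varphi(c_t)\le\sum_{t<u}\int_{b_t}^{b_{t-1}}\varphi(b-\lambda)\,db\le\int_0^\infty\varphi=2 .$$

Multiply by $\Pr(z)$ and sum over all $z$ with $z_u=v$. $\square$

### A.3 Proof of Lemma 4.3

Let $W$ start at $x_0$ and follow a uniformly chosen net edge at each step. Averaged over the net, $W$ has the law of $X$. Given the net,

$$M_t=\sum_{j<t}r_j(W_j)+\hat V_t(W_t)$$

is a martingale ending at the total reward of $W$.

At a splitting node, its increment has conditional variance $(\hat V_{t+1}(\xi)-\hat V_{t+1}(\zeta))^2/4$. At other nodes the increment is zero. The event $W_t=x$ depends only on earlier layers, so the mean squared increment at $(t,x)$ is $p_t(x)D_t(x)/2$. Hence

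$$\tfrac12\sum_t\mathbb E[p_t(X_t)D_t(X_t)]=\mathbb E\operatorname{Var}(M_n\mid\text{net})\le\sigma^2 .$$

This is the first claim. By (4.1), it implies $\sum_t\mathbb ED_t(X_t)\le6\sigma^2/\lambda$.

Now consider one pair launched at time $t$. An alive probe is outside the skeleton and does not share its node with its partner. By (F2), we may let both probes follow the net after their first steps, using independent coins at splits. This does not change the joint law of the pair, $X$, and $\mathcal G$.

Under this representation, $\Delta_t$ is the difference of two stopped martingales of the form above, started at $\hat V_{t+1}(y)$ and $\hat V_{t+1}(y')$. If the probes stop by meeting, their two $\hat V$ terms cancel, as rule 2 requires. In particular,

$$\mathbb E[\Delta_t\mid\text{net},\text{guides},X,y,s,y',s']=\hat V_{t+1}(y)-\hat V_{t+1}(y'). \tag{A.2}$$

The increments of the two martingales are orthogonal. The event that a probe is alive at $(u,v)$ is independent of the net in layers $\ge u$. Therefore

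$$\mathbb E\Delta_t^2=2\,\mathbb ED_t(X_t)+\sum_{t<u<n}\sum_v\Pr(Y^t\text{ alive at }u,\ Y^t_u=v)\,p_u(v)D_u(v).$$

Sum over $t$ and apply Lemma 4.2 and the first claim. The total is at most $12\sigma^2/\lambda+4\sigma^2/\lambda$. $\square$

### A.4 Proof of Lemma 4.4

We have $h_n=0$. By (F2), $h_t(x)=P_th_{t+1}(x)$ whenever $x\notin\mathcal N_t$. Shifting the index in the first sum gives

$$\begin{aligned}\sum_t\mathbb E\operatorname{Var}_{t,X_t}h_{t+1}&=\sum_t\mathbb E\big[h_{t+1}(X_{t+1})^2-(P_th_{t+1})(X_t)^2\big]\\&\le\sum_t\mathbb E\Big[\big(h_t(X_t)^2-(P_th_{t+1})(X_t)^2\big)\mathbf 1\{X_t\in\mathcal N_t\}\Big].\end{aligned}$$

Fix $(t,x)$ and let $B=\{x\in\mathcal N_t\}$. Draw an independent $y\sim P_t(x,\cdot)$ and put $U=\hat V_{t+1}(y)-P_tV_{t+1}(x)$. Then $P_th_{t+1}(x)=\mathbb E[U\mid\mathcal G]$.

On $B$, we have $h_t(x)=\hat V_t(x)-V_t(x)$. By (F1), given $B$ this is an average of one or two variables, each distributed as $U$. Thus $\mathbb E[h_t(x)^2\mid B]\le\mathbb E[U^2\mid B]$.

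Also, on $B$ the value $\hat V_{t+1}(\xi)$ is determined by $\mathcal G$. Conditional expectation is the best mean-square predictor, so

$$\begin{aligned}\mathbb E\big[h_t(x)^2-(P_th_{t+1})(x)^2\mid B\big]&\le\mathbb E[\operatorname{Var}(U\mid\mathcal G)\mid B]\\&\le\mathbb E\big[(\hat V_{t+1}(y)-\hat V_{t+1}(\xi))^2\mid B\big]=2D_t(x).\end{aligned}$$

The last equality uses (F1) again. By Lemmas 4.1 and 4.3, the full sum is at most $12\kappa\sum_t\mathbb E[p_t(X_t)D_t(X_t)]\le24\kappa\sigma^2$. $\square$

### A.5 Proof of Theorem 4.5

By (A.2) and $\mathbb Es=0$,

$$\mathbb E[\hat A_t\mid X,\mathcal G]=a_t(X_t)+\mathbb E[s\,h_{t+1}(y)\mid X,\mathcal G].$$

Since $\mathbb Eh_{t+1}=0$, the algorithm is sound. This argument holds for every state sequence and does not use the correctness of the annotations.

The number of pairs has mean $m$ and variance at most $m$, and each return has norm at most $|\Delta_t|$. So the total variance of $\hat A_t$ given $(X,\mathcal G)$ is at most $\mathbb E[\Delta_t^2\mid X,\mathcal G]/m$. By (3.1) and Lemmas 4.3 and 4.4,

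$$\mathrm{Err}\le24\kappa\sigma^2+\frac{16\sigma^2}{\lambda m},\qquad \lambda m=\frac{k^3}{S^2}.$$

By Lemmas 4.1 and 4.2, the expected number of simulator calls in a layer is at most $2k+2m+4m/\lambda\le8k$. Each reward call is made at a state returned by a simulator call in the preceding layer. $\square$

## B Deferred Material for §5: Proof of Efficiency at Fixed Width

**The algorithm.** Put $\Lambda=20Jk$. On reaching layer $u<n$, *abort* if either of the following holds:

- every copy has more than $\Lambda$ probes alive at $u$;
- in some copy, $2|\mathcal N_u|$ plus the number of guides exceeds $\Lambda$.

Otherwise launch the new pairs in the first copy with at most $\Lambda$ alive probes, and advance all copies. A layer then uses at most $K_0=J(2\Lambda+2\lceil m\rceil)=O(J^2k)$ simulator calls.

After an abort at layer $u$, produce the outputs as follows.

- *Coordinates $t<u$.* Let $L$ be the set of states in layer $u$ reached by skeletons or probes, so $|L|\le K_0$. If $L$ is nonempty, choose one of its states uniformly and run it to the end. Assign that state $|L|$ times the total reward from layer $u$ onward, and assign the other states zero. Complete the backward pass and all probes with these terminal values.
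- *Coordinates $t\ge u$.* Choose one such $t$ uniformly and simulate one run from $(t,x_t)$. Return $n-u$ times its first score times its subsequent reward. Return zero for the other coordinates.

The width is at most $K_0+2$.

**Soundness.** Couple each copy with an unrestricted copy that launches pairs at every step. Let $\mathcal F_u$ record the trace and all randomness used to reach layer $u$. The abort time is a stopping time, and the copy selected at time $t$ is $\mathcal F_t$-measurable. By the argument of A.5, each unrestricted estimate at time $t$ has conditional mean $a_t(x_t)$ given $\mathcal F_t$.

Suppose the abort occurs at $u>t$. The selected unrestricted estimate is an affine function of the returns from layer $u$, with $\mathcal F_u$-measurable coefficients. Here probes that meet later can be regarded as continuing together. These returns and their replacements both have conditional mean $V_u$, so the replacement preserves the mean. If the abort occurs at $u\le t$, the single-run estimate has conditional mean $a_t(x_t)$ directly. Hence the algorithm is sound.

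**Probability of aborting.** Fix $u$. Let $\alpha_t(x)\in[0,1]$ be the probability that a probe launched at $(t,x)$ is alive at $u$. By Lemma 4.2 and Markov's inequality, from any starting node the remaining sum $\sum_t\alpha_t(X_t)$ exceeds $4/\lambda$ with probability at most $1/2$.

Restart after each such crossing. Each overshoot is at most $1\le1/\lambda$, so

$$\Pr\Big(\sum_{t<u}\alpha_t(X_t)>5J/\lambda\Big)\le2^{-J}.$$

Outside this event, given $X$, an unrestricted copy has at most $10Jm/\lambda=\Lambda/2$ alive probes in expectation. The unrestricted copies are independent given $X$, and their probe counts dominate the actual ones. Thus all copies are overloaded with conditional probability at most $2^{-J}$.

By Lemma 4.1, a given skeleton triggers an abort at $u$ with probability at most

$$2\Pr(\mathrm{Poisson}(2k)>\Lambda/3)\le2e^{4k-\Lambda/3}\le2e^{-J}.$$

Altogether, $\Pr(\text{abort})\le2n(2^{-J}+Je^{-J})$.

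**Error.** Without an abort, the squared error is at most the sum of the squared errors of the $J$ unrestricted copies. Theorem 4.5 bounds the expectation of that sum.

With an abort, each probe total has magnitude at most $(K_0+1)nR$, and $\lceil m\rceil/m\le1+S$. The squared error is therefore at most $R^2$ times a fixed polynomial in $n$, $S$, and $J$. For large enough $C$, this event contributes at most $\delta R^2$. $\square$

## C Deferred Material for §6: Proof of the Lower Bound

### C.1 Proof of Theorem 6.1

Fix a trace $(x_0,\dots,x_n)$. We may assume that the algorithm never repeats a call. By adding unused calls at trace states after it finishes, we may also assume that it makes exactly $K$ simulator calls in each layer $0,\dots,n-1$.

Let $\mathsf P$ be the law under which all table entries are independent and uniform on $[S]$, and the rewards in layers $1,\dots,n$ are independent and uniform on $\{\pm n^{-1/2}\}$.

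**Isolated paths.** Fix $t<u$ and put $d=u-t$. A sequence $\gamma$ of $d$ choices $(b,\omega)$ determines a path from $(t,x_t)$. Let $z_\gamma$ be its endpoint, and let $b(\gamma)$ be its first sign. Set $I_\gamma=1$ if all of the following hold, and $I_\gamma=0$ otherwise:

1. The algorithm calls all $d$ entries along the path.
2. Each of their answers differs from the trace state in that layer and from the other $K-1$ answers in that layer.
3. The algorithm asks for $r_u(z_\gamma)$.

**Planting a path.** Define a second law $\mathsf Q_\gamma$. Put $z_t=x_t$, and choose $z_j$ independently and uniformly from $[S]\setminus\{x_j\}$ for $t<j\le u$. For $t\le j<u$, set the entry selected by $\gamma$ at $z_j$ equal to $z_{j+1}$. Make all other entries in layer $j$ independent and uniform on $[S]\setminus\{z_{j+1}\}$. The other layers and the rewards are as under $\mathsf P$.

Under $\mathsf Q_\gamma$, the sequence $\gamma$ is the only route from $x_t$ to $z_u$. The target $a_t(x_t)$ is linear in the rewards, and the coefficient of $r_u(z_u)$ is $b(\gamma)(2|\Omega|)^{-d}$. Soundness therefore gives

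$$\mathbb E_{\mathsf Q_\gamma}[\hat A_t\,r_u(z_u)]=\frac{b(\gamma)}{n\,(2|\Omega|)^{d}}. \tag{C.1}$$

Runs that do not ask for this reward contribute zero, by symmetry of its sign. If the algorithm does ask for it, the access rule forces it to have called every planted entry, and so $I_\gamma=1$.

Now fix the rewards and the algorithm's internal randomness, and consider a transcript with $I_\gamma=1$. It determines the planted states. Its answers in the $d$ affected layers have probability $(S-1)^{-Kd}$ under $\mathsf Q_\gamma$ and $S^{-Kd}$ under $\mathsf P$. The likelihood ratio is thus $\beta^d$, where $\beta=(1-1/S)^{-K}$.

Multiply (C.1) by $b(\gamma)$ and sum over all $(2|\Omega|)^d$ sequences. This gives

$$\mathbb E_{\mathsf P}[\hat A_tT_{t,u}]=\frac{\beta^{-d}}n,\qquad T_{t,u}:=\sum_\gamma b(\gamma)\,I_\gamma\,r_u(z_\gamma). \tag{C.2}$$

**Orthogonality.** Under $\mathsf P$, we can draw the $K$ answers of each layer in advance and hand them out in call order. Condition on these lists and on the algorithm's internal randomness. Each reward call then returns a fresh symmetric sign.

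Consider a reward call at $(u,z)$ with $z\ne x_u$. The lists tell us whether $z$ occurs exactly once as an answer. If it does, the access rule implies that the corresponding call has already been made, so its source is known. Continue backward in this way until the trace is reached or isolation fails.

This procedure shows that the reward call contributes to at most one term of one $T_{t,u}$. It also shows that this term and its sign are determined before the reward is revealed. Hence the $T_{t,u}$ are martingale transforms supported on disjoint sets of calls, and they are orthogonal. If $N_{t,u}$ is the expected number of calls contributing to $T_{t,u}$, then

$$\mathbb E_{\mathsf P}T_{t,u}^2=\frac{N_{t,u}}n,\qquad\sum_tN_{t,u}\le K .$$

**Summing the contributions.** Let $\ell=\min(\lceil n/2\rceil,\lfloor S/K\rfloor)$. Then $\ell\ge\frac12\min(n,S/K)$ and $\beta^\ell\le(1-1/S)^{-S}\le4$. Bessel's inequality, (C.2), and Cauchy–Schwarz give

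$$\sum_t\mathbb E_{\mathsf P}\hat A_t^2\ge\frac1{16n}\sum_{u=\ell}^n\ \sum_{t=u-\ell}^{u-1}\frac1{N_{t,u}}\ge\frac{n-\ell+1}{16n}\cdot\frac{\ell^2}K\ge\frac{\ell^2}{32K}.$$

**Making the kernels doubly stochastic.** Define $\mathsf P'$ by choosing each map $\mathrm{step}_t(x,b,\cdot)$ independently and uniformly among maps that take every value $|\Omega|/S$ times. Keep the same reward law. Every transcript has probability at least $(1-KS/|\Omega|)^{nK}$ times its probability under $\mathsf P$. This factor is at least $1/2$ for large $|\Omega|$.

Under $\mathsf P'$, the next state is uniform for either value of $b$. Thus $a_t=0$, and $X_1,\dots,X_n$ are independent and uniform whatever the table and rewards. In particular $\sigma^2\le1$. Since the bound above holds for every trace, the average error under $\mathsf P'$ is at least

$$\frac{\ell^2}{64K}\ge\frac{\min(n,S/K)^2}{256K}.$$

Some program in the support of $\mathsf P'$ has at least this error. $\square$

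### C.2 Proof of Corollary 6.2

Both lower bounds follow from Theorem 6.1. For the upper bounds we use two algorithms.

First, apply Theorem 5.1 with $\delta=1/2$ and $k$ a small constant multiple of $K/J^2$. This gives $\mathrm{Err}=\tilde O(1+S^2/K^3)$.

Second, run $\lfloor K/2\rfloor$ pairs to the end without a skeleton, each from an independent uniform time $t$. Add each return to coordinate $t$ with weight $n/\lfloor K/2\rfloor$. This algorithm is sound and has width at most $K$. Here

$$\mathbb E\Delta_t^2=2\,\mathbb E\operatorname{Var}(F\mid X_0,\dots,X_t)\le2\sigma^2,$$

so $\mathrm{Err}\le2n^2\sigma^2/\lfloor K/2\rfloor$.

Taking the better of the two proves the first statement. For the second, use either the latter algorithm with $K=O(n^2)$, or the average of $O(J)$ independent runs of the former with $k=S^{2/3}$ on the same trace. $\square$
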